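# Short Proofs for Learning Preference Distributions From Distance Measurements on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tatli, Nowak and Vinayak studied the learning of a preference distribution on the points $1,\dots,m$ when each user reports the distance to one known item. They proved that any two distinct items identify the distribution from exact distances. For identifiable models with independent users, they also bounded the total variation error of constrained least squares. We give simpler, self-contained proofs of both theorems. The proof of identifiability takes three sentences and inspects one row of the measurement matrix. The recovery proof uses the triangle inequality and a binomial tail bound, and the bound it gives is never larger than the original one. Both results carry over to noisy answers when the noise matrix is known and invertible.

**Index Terms**—Preference learning, distribution learning, identifiability

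## I. INTRODUCTION

Suppose that the members of a population have ideal points on a line, and that each member tells us only how far that point lies from one item. An answer may leave two candidate positions, one on each side of the item. Nevertheless, Tatli, Nowak and Vinayak [1] showed that, on a finite discrete line, the answers for any two distinct items determine the distribution of the ideal points. They also showed that least squares recovers this distribution from independent samples. We ask: *how little is needed to prove these two facts?*

**Our contributions.** We reprove both theorems of [1] at full strength and without using any of its lemmas.

- *Identifiability (Theorem 1).* Consider the first and last positions at which two distributions differ. Any item other than the midpoint of these positions detects the difference, and two distinct items cannot both be the midpoint.
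- *Recovery (Theorem 2).* For an identifiable model with independent users, we control each empirical frequency separately and use only that the estimate fits the data at least as well as the truth. The resulting bound implies that of [1], including its constants.

The noisy versions follow for a known, invertible noise matrix (Corollaries 1 and 2).

**Related works.** In [1], identifiability is proved by column operations, row operations and a case analysis on the positions of the items. Recovery is proved using the contraction property of projection onto a convex set, a comparison of operator norms, and Devroye's $\ell_1$ deviation inequality for empirical distributions [2]. Our proofs use none of these. A related model with pairwise comparisons is studied in [3].

The shortest earlier route to identifiability that we know is by reflection. The difference of two distributions with the same distance laws is odd about both items. The two reflections compose to a translation, and a periodic function with finite support is zero. Jin and Zhou [4, Theorem 2.2] compose reflections to identify finitely many heat sources on the real line from two sensors, and their result contains Theorem 1. That argument is already short. Ours dispenses with the oddness identities, their composition and periodicity, and exhibits a single measurement on which the two distributions disagree.

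The underlying ideas are classical. A nonempty bounded set has at most one center of symmetry, and arguments at an extreme point of the support are standard for spherical means [5], [6]. Comparing the objective at the estimate with the objective at the truth is the usual first step in analyzing least squares [7]. Our tail bound is a weak form of Hoeffding's inequality [8], whose short proof we include. What we contribute is the simplified derivation.

Sections II and III state the results for exact and noisy answers, and Section IV proves them. Section V treats other domains, and Section VI concludes.

## II. NOISELESS CASE: DISCRETE 1D SETTING

### A. Problem Setup

Let $\mathbf p^*$ be an unknown probability vector on $[m]=\{1,\dots,m\}$, and let $\mathcal S\subseteq[m]$ be a known set of $s\ge1$ items. A user at $x$ who is asked about item $i$ answers $|x-i|$. There are $r_i=\max\{i,\,m-i+1\}$ possible answers, namely $0,\dots,r_i-1$. Put
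$$K=\sum_{i\in\mathcal S}r_i,\qquad r_{\max}=\max_{i\in\mathcal S}r_i\le m .$$
The measurement matrix $\mathbf M\in\{0,1\}^{K\times m}$ has a row for each item $i$ and each possible answer $d$. It acts by
$$(\mathbf M\mathbf v)_{i,d}=\sum_{x\in[m]:\ |x-i|=d}v_x. \tag{1}$$
Thus $\mathbf q=\mathbf M\mathbf p^*$ lists the probabilities of the answers to each item.

For a matrix, $\|\cdot\|_1$ is the induced $\ell_1$ norm, which is the largest absolute column sum. Every column of $\mathbf M$ contains exactly $s$ ones, so $\|\mathbf M\|_1=s$. Logarithms are natural, and $TV(\mathbf p,\mathbf p')=\frac12\|\mathbf p-\mathbf p'\|_1$.

### B. Identifiability

As in [1], the model is *identifiable* if $\mathbf M$ has full column rank. In that case $\mathbf q$ determines $\mathbf p^*$.

**Theorem 1** (Identifiability, noiseless case). *If $\mathcal S\subseteq[m]$ contains two distinct items, then $\mathbf M$ has full column rank.*

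The proof is in Section IV-A. The following example shows the idea.

**Example 1.** Take $m=5$, $\mathcal S=\{2,3\}$ and $\mathbf v=(0,1,0,-1,0)$. Item $3$ is midway between the two nonzero positions, and all its rows give zero. Item $2$ is not, and its row for distance $2$ gives $v_4=-1$.

### C. Recovery Guarantees

Let the users' positions be independent draws from $\mathbf p^*$. Each user is asked about one item, and each item is put to at least $n_q\ge 1$ users. If the items are assigned at random, independently of the positions, we condition on the assignment.

Let $\hat q_{i,d}$ be the fraction of the users asked about $i$ who answer $d$. The estimator of [1] is
$$\mathbf p_{\rm sol}\in\arg\min\big\{\|\mathbf M\mathbf p-\hat{\mathbf q}\|_2:\ \mathbf p\ge0,\ \mathbf 1^T\mathbf p=1\big\}. \tag{2}$$
For an identifiable model, write $\mathbf M^\dagger=(\mathbf M^T\mathbf M)^{-1}\mathbf M^T$ and $\operatorname{cond}(\mathbf M,1)=\|\mathbf M\|_1\|\mathbf M^\dagger\|_1$.

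**Theorem 2** (Recovery, noiseless case). *Suppose that $\mathbf M$ has full column rank and that users are sampled as above. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$TV(\mathbf p^*,\mathbf p_{\rm sol})\le \operatorname{cond}(\mathbf M,1)\,\frac Ks\sqrt{\frac{2\log(2K/\delta)}{n_q}}. \tag{3}$$
*The right side of (3) is at most*
$$\frac{\sqrt{mK}\operatorname{cond}(\mathbf M,1)}{2}\max\left\{\sqrt{\frac{20r_{\max}}{n_q}},\ \sqrt{\frac{25\log(3s/\delta)}{n_q}}\right\}. \tag{4}$$

Expression (4) is the bound in [1, Theorem 2]. For fixed $s$ and $\delta$, the bound (3) is smaller by a factor of order $\sqrt{m/\log m}$, since $m/2\le r_i\le m$.

**Remark 1.** The sampling assumption in [1] can also be read as follows. Each of $N$ users independently receives a uniformly random item, and $n_q=N/s$ is the *expected* number of users per item. The bound (4) holds under this reading too, as we check in Section IV-D.

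## III. NOISY CASE: DISCRETE 1D SETTING

Now let the answers be corrupted, independently across users. For item $i$, let $\mathbf T_i$ be a known $r_i\times r_i$ matrix whose column $d$ is the law of the reported distance when the true distance is $d$. Let $\mathbf T$ be block diagonal with these blocks. This includes the modified Toeplitz matrices of [1]. The answer probabilities become $\mathbf T\mathbf M\mathbf p^*$, and $\|\mathbf T\|_1=1$.

### A. Identifiability

**Corollary 1** (Identifiability, noisy case). *If $s\ge2$ and $\mathbf T$ is invertible, then $\mathbf T\mathbf M$ has full column rank.*

### B. Recovery Guarantees

Define $\mathbf p_{\rm sol}$ by (2), with $\mathbf T\mathbf M$ in place of $\mathbf M$ and with $\hat{\mathbf q}$ computed from the noisy answers.

**Corollary 2** (Recovery, noisy case). *Suppose that $\mathbf M$ has full column rank, that $\mathbf T$ is invertible, and that users are sampled as in Section II-C. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the error $TV(\mathbf p^*,\mathbf p_{\rm sol})$ is at most $\operatorname{cond}(\mathbf T,1)=\|\mathbf T\|_1\|\mathbf T^{-1}\|_1$ times the right side of (3). In particular, it is at most $\operatorname{cond}(\mathbf T,1)$ times (4).*

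The last bound is that of [1, Corollary 2]. For singular $\mathbf T$ the condition number is infinite, so that bound is vacuous.

## IV. PROOFS

### A. Proof of Theorem 1

Let $\mathbf v\ne\mathbf 0$, and let $a\le b$ be the first and last positions at which $\mathbf v$ is nonzero. Some item $i\in\mathcal S$ differs from $(a+b)/2$, so the interval $[a,b]$ has a unique point $x$ farthest from $i$, namely $x=b$ if $i<(a+b)/2$ and $x=a$ otherwise. Since $\mathbf v$ vanishes outside $[a,b]$, equation (1) gives
$$(\mathbf M\mathbf v)_{i,\,|x-i|}=v_x\ne0. \qquad\blacksquare$$

### B. Proof of Theorem 2

Write $\mathbf A=\mathbf M$ and $\mathbf L=\mathbf M^\dagger$. The first two steps use only that $\mathbf q=\mathbf A\mathbf p^*$ lists the answer probabilities and that $\mathbf L\mathbf A=\mathbf I$.

**Step I: Every frequency is accurate.** Suppose that $n$ users are asked about item $i$. Then $\hat q_{i,d}-q_{i,d}$ is the average of $n$ independent variables $Z\in[-1,1]$ with mean zero. For $t>0$, convexity gives $e^{\pm tZ}\le\cosh t\pm Z\sinh t$, so $\mathbb E\,e^{\pm tZ}\le\cosh t\le e^{t^2/2}$. Markov's inequality, applied for each sign, yields
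$$\Pr\big(|\hat q_{i,d}-q_{i,d}|>t\big)\le 2e^{-nt^2}e^{nt^2/2}=2e^{-nt^2/2}. \tag{5}$$
Take $t=\sqrt{2\log(2K/\delta)/n_q}$. Since $n\ge n_q$, the probability in (5) is at most $\delta/K$. Hence, with probability at least $1-\delta$, all $K$ entries of $\hat{\mathbf q}-\mathbf q$ are at most $t$ in absolute value, and so $\|\hat{\mathbf q}-\mathbf q\|_2\le t\sqrt K$.

**Step II: The estimate fits at least as well as the truth.** On this event $\mathbf A\mathbf p^*$ is within Euclidean distance $t\sqrt K$ of $\hat{\mathbf q}$. So is $\mathbf A\mathbf p_{\rm sol}$, because $\mathbf p^*$ is feasible in (2). By the triangle inequality, $\mathbf v=\mathbf p_{\rm sol}-\mathbf p^*$ satisfies $\|\mathbf A\mathbf v\|_2\le2t\sqrt K$. By Cauchy–Schwarz, $\|\mathbf A\mathbf v\|_1\le 2tK$. Therefore
$$TV(\mathbf p^*,\mathbf p_{\rm sol})=\tfrac12\|\mathbf L\mathbf A\mathbf v\|_1\le\|\mathbf L\|_1\,Kt. \tag{6}$$
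Since $\|\mathbf M^\dagger\|_1=\operatorname{cond}(\mathbf M,1)/s$, this is (3).

**Step III: Comparison with (4).** The number $K/s$ is at most both $m$ and $K$, so $K/s\le\sqrt{mK}$. Put $W=\max\{20r_{\max},\,25\log(3s/\delta)\}$. Since $K\le s\,r_{\max}$,
$$\log(2K/\delta)\le r_{\max}+\log(3s/\delta)\le\frac W{20}+\frac W{25}=0.09\,W. \tag{7}$$
Thus $t\le\frac12\sqrt{W/n_q}$, and the right side of (3) is at most (4). $\blacksquare$

### C. Proofs of Corollaries 1 and 2

Corollary 1 follows from Theorem 1, because a composition of injective maps is injective.

For Corollary 2, apply Steps I and II with $\mathbf A=\mathbf T\mathbf M$ and $\mathbf L=\mathbf M^\dagger\mathbf T^{-1}$. Then $\mathbf L\mathbf A=\mathbf I$, and
$$\|\mathbf L\|_1\le\|\mathbf M^\dagger\|_1\|\mathbf T^{-1}\|_1=\frac{\operatorname{cond}(\mathbf M,1)\operatorname{cond}(\mathbf T,1)}{s}.$$
Substitute this in (6), and apply Step III. $\blacksquare$

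### D. Proof of Remark 1

Here the number $n$ of users asked about a given item is binomial with parameters $N$ and $1/s$. If $n=0$, take any probability vector as the empirical law for that item. Conditionally on $n$, inequality (5) holds, trivially so when $n=0$. For $0<t\le1$ we have $1-e^{-t^2/2}\ge t^2/2-t^4/8\ge3t^2/8$. Averaging over $n$ therefore gives
$$\Pr\big(|\hat q_{i,d}-q_{i,d}|>t\big)\le2\Big(1-\frac{1-e^{-t^2/2}}{s}\Big)^{N}\le2e^{-3n_qt^2/8}.$$
For $t>1$ the probability is zero, so the final bound still holds. Steps I and II thus apply with $t=\sqrt{8\log(2K/\delta)/(3n_q)}$. By (7), $t^2\le0.24\,W/n_q$, so again $t\le\frac12\sqrt{W/n_q}$ and (4) follows. The same argument gives $\operatorname{cond}(\mathbf T,1)$ times (4) in the noisy case. $\blacksquare$

## V. EXTENSIONS TO 2D SETTING AND GRAPHS

Steps I and II do not use the geometry of the line. On any metric space with $m$ points, define $\mathbf M$ as in (1), with one row for each item and each distance attained from that item. Let $K$ be the number of rows. Every column still has exactly $s$ ones. Hence (3) holds for independent users whenever this matrix has full column rank. This applies to the two-dimensional grids and connected graphs considered in [1, Section VI].

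The proof of Theorem 1 does use the order of the line, and we make no claim about which item sets give full column rank on these other domains.

## VI. CONCLUSION AND FUTURE WORK

On a finite discrete line, two distinct items identify a preference distribution because they cannot both be the midpoint of an interval. For an identifiable model with independent users, the recovery guarantee of [1] follows in a sharper form from a binomial tail bound and the triangle inequality. We have not tried to optimize the dependence of (3) on $m$. The optimal rate, and a description of the identifying item sets on grids and graphs, are natural next questions.
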